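\documentclass[10pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assumption}[thm]{Assumption}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\E{\mathbb{E}}
\def\BB{\mathbb{B}}
\def\cP{\mathcal{P}}
\def\eps{\varepsilon}
\def\im{{\rm Im}\,}
\def\re{{\rm Re}\,}
\def\inter{{\rm int}}
\def\dist{{\rm dist}}

\begin{document}
\title{Convergence rates for the Christoffel function on non-convex domains with applications in density estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We establish rates of convergence for the multivariate Christoffel function on a class of compact sets which contains all Lipschitz domains and all semi-algebraic sets equal to the closure of their interior. Firstly, we prove that the squared orthonormal polynomials, averaged over slightly more than $\log^3 d$ consecutive degrees, converge to the equilibrium density at every interior point, with an explicit error. Secondly, we show that a ratio of Christoffel functions recovers a $\beta$-H\"older density at the rate $d^{-\beta}$ for $\beta<1$, and at the rate $1/d$ up to logarithms for smoother densities. Both exponents are sharp on every such set. Finally, when the support is a union of balls of fixed radius, we calibrate the degree in terms of the sample size and prove that the empirical Christoffel function is a minimax optimal density estimator for $\beta<1$.
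\end{abstract}

\section{Introduction}
The Christoffel function $\Lambda_{\mu,d}$ of a measure $\mu$ on $\R^p$ is obtained by inverting its moment matrix of order $d$, whose size is $s(d)=\binom{p+d}{d}$. Lasserre and Pauwels \cite{LP} proposed to compute it for the empirical measure $\mu_n$ of a sample, and to use it for support inference, density estimation and outlier detection. Suppose that $\mu$ has density $h$ on a compact set $S$, and let $\lambda_S$ be the Lebesgue measure on $S$. The last two applications rest on the approximations
\begin{equation}\label{eq:goal}
\frac{\Lambda_{\mu_n,d}(x)}{\Lambda_{\lambda_S,d}(x)}\approx h(x),\qquad s(d)\,\Lambda_{\mu_n,d}(x)\approx\frac{h(x)}{\omega_S(x)},
\end{equation}
where $\omega_S$ depends only on $S$. Consistency is proved in \cite{LP} for fixed $d$. The accuracy of \eqref{eq:goal}, the choice of $d$ and the statistical efficiency of the method are left open there, because too little is known about the Christoffel function itself.

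The obstacle is the lack of formulas. On a ball or a simplex, orthogonal polynomials are explicit eigenfunctions of a differential operator. Nothing of this kind is available on, say, an L-shaped polygon. We show that an approximate symmetry can replace explicit formulas: near an interior point, changing the degree has almost the same effect as dilating the space. This remains true for changes of degree as small as a power of $\log d$.

\subsection*{Contributions}
Neither convexity nor connectedness of $S$ is assumed.

I. Our main result, Theorem \ref{th:main}, is a pointwise asymptotic formula for the squared orthonormal polynomials summed over a window of $m$ degrees ending at $d$. Its relative error tends to zero as soon as $m/\log^3d\to\infty$. The largest window gives a polynomial rate for the convergence of $s(d)\Lambda_{\lambda_S,d}$. The smallest gives $\sum_{|\alpha|=d}P_\alpha(x)^2=O(d^{p-1}\log^3d)$, with the best possible power of $d$.

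II. We find the exact exponent in the convergence of $\Lambda_{\mu,d}/\Lambda_{\lambda_S,d}$ to $h$. It equals $\beta$ for $\beta$-H\"older densities, $\beta\le1$, and it stays equal to $1$ for $C^\infty$ densities (Theorems \ref{th:ratio} and \ref{th:sharp}).

III. Under a rolling ball condition, we bound the risk of the empirical Christoffel function whenever $n\ge Cd^p\log^2d$ (Theorem \ref{th:emp}). Up to logarithms, this is the sample size needed for the moment matrix to be invertible. It follows that the estimator of \cite{LP}, without any modification, attains the minimax rate $n^{-\beta/(2\beta+p)}$ for every $\beta\in(0,1)$.

\subsection*{Comparison with existing literature on Christoffel functions}
In one variable, pointwise limits are known in great generality \cite{MNT,To}. In several variables they have been computed for special sets such as the ball, the cube and the simplex \cite{Bos,Xu95,Xu99}; see \cite{LPP,Hu} for recent accounts. For general sets, Kro\'o and Lubinsky \cite{KL} proved the convergence of ratios of Christoffel functions, without a rate. Berman, Boucksom and Witt Nystr\"om \cite{BBW} proved weak convergence to the equilibrium measure. Estimates up to constant factors are available on convex domains, see \cite{Pr}. We know of no earlier pointwise error term on general domains, and of no result there on short windows of degrees. The model for such statements is H\"ormander's estimate of the spectral function of an elliptic operator \cite{Ho68}.

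On the statistical side, Vu, Bachoc and Pauwels \cite{VBP} obtained concentration inequalities and rates for support inference. For density recovery, Lasserre \cite{La} and Bentancur, Henrion and Velasco \cite{BHV} modify the Christoffel function by mollification, and \cite{BHV} gives rates for the modified function when moments are exact. In \cite{BK}, a Christoffel function controls the variance of a local polynomial estimator. We study the original function.

Several tools are borrowed. The use of Kiselman's minimum principle \cite{Ki} to estimate a modulus of continuity follows \cite{DDG}. Constructing peak polynomials with $\bar\partial$ estimates is standard for Bergman kernels, see \cite{Be}. Comparing measures through the squared kernel is due to Nevai \cite{Ne}. Matrix concentration is used as in \cite{CDL,VBP}, and the idea of downweighting points of high leverage appears in \cite{CLM}. The main new step is the dilation inequality of Proposition \ref{prop:dil} and its transfer to polynomials.

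\subsection*{Organisation of the paper}
Section \ref{sec:not} fixes the notation and lists the results which we quote. The theorems are stated in Section \ref{sec:main} and their statistical consequences in Section \ref{sec:app}. The proofs are gathered in the Appendix, Section \ref{sec:proofs}.

\section{Notation, definitions and preliminary results}\label{sec:not}
\subsection{Notation and definitions}
Let $\cP_d$ be the space of complex polynomials in $p$ variables of degree at most $d$. Its dimension is $s(d)$, and $s(-1)=0$. Closed balls are written $B(x,r)$ in $\R^p$ and $\BB(x,r)$ in $\C^p$. For $x\in\R^p$ put $q_x(z)=\sum_i(z_i-x_i)^2$, so that
\begin{equation}\label{eq:q}
-\re q_x(z)=2|\im z|^2-|z-x|^2.
\end{equation}

\subsubsection*{The Christoffel function}
For a finite measure $\mu$ with compact support,
\[
\Lambda_{\mu,d}(x)=\min\Big\{\int|P|^2d\mu:\ P\in\cP_d,\ P(x)=1\Big\}.
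\]
This quantity increases with $\mu$. If the support has an interior point, let $(P_\alpha)$ be real orthonormal polynomials, ordered by degree, with $\deg P_\alpha=|\alpha|$. Then
\[
\kappa_{\mu,d}(x,y)=\sum_{|\alpha|\le d}P_\alpha(x)P_\alpha(y)
\]
is the reproducing kernel of $\cP_d$ in $L^2(\mu)$, and $\Lambda_{\mu,d}(x)=1/\kappa_{\mu,d}(x,x)$. We write $\kappa_{\mu,d}(x)$ for $\kappa_{\mu,d}(x,x)$ and $\kappa_d$ for $\kappa_{\lambda_S,d}$. Kernels of negative degree are zero. The measure $\lambda_S$ is not normalized.

\subsubsection*{The extremal function}
We abbreviate plurisubharmonic to psh. The extremal function of a compact set $S\subset\R^p$ with nonempty interior is
\begin{equation}\label{eq:V}
V(z)=\sup\{u(z):\ u\mbox{ psh on }\C^p,\ u\le\log^+|\cdot|+O(1),\ u\le0\mbox{ on }S\}.
\end{equation}
It is nonnegative and vanishes on $S$, the difference $V-\log^+|\cdot|$ is bounded, and
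\begin{equation}\label{eq:BW}
|P|\le e^{dV}\sup_S|P|,\qquad P\in\cP_d.
\end{equation}
If $V$ is continuous at the points of $S$, then it is continuous and psh on $\C^p$. The \emph{equilibrium measure} of $S$ is then $(dd^cV)^p$, normalized to have mass one. See \cite[Chapter 5]{Kl}.

\subsection{Quoted results}
\begin{itemize}
\item[(Q1)] \cite{Ki} If $U(z,\tau)$ is psh on $\C^p\times\{\re\tau<b\}$ and independent of $\im\tau$, then $\inf_\tau U(z,\tau)$ is psh or identically $-\infty$.
\item[(Q2)] \cite[Theorem 4.4.2]{Ho} If $\varphi$ is psh on $\C^p$ and $g$ is a $\bar\partial$-closed $(0,1)$-form with $\int|g|^2e^{-\varphi}<\infty$, then $\bar\partial u=g$ has a solution such that $\int|u|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|g|^2e^{-\varphi}$.
\item[(Q3)] \cite{HW} If $u$ is smooth on $\BB=\BB(a,\rho)$, then
\[
|u(a)|\le C_p\big(\rho^{-p}\|u\|_{L^2(\BB)}+\rho\sup_{\BB}|\bar\partial u|\big).
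\]
\item[(Q4)] \cite{BBW} If $\sup_S|P|\le e^{o(d)}\|P\|_{L^2(S)}$ on $\cP_d$, then $s(d)^{-1}\kappa_d\,\lambda_S$ converges weakly to the equilibrium measure of $S$.
\item[(Q5)] \cite{Tr} Let $G$ be a sum of independent positive semidefinite $s\times s$ matrices of norm at most $b$, with $\E G=I$. Then $G\succeq I/2$ with probability at least $1-s\,e^{-1/(8b)}$.
\end{itemize}

\section{Rates for the Christoffel function and its empirical counterpart}\label{sec:main}
\subsection{The case of the Lebesgue measure}
We only ask that $S$ be nowhere extremely thin.

\begin{assumption}\label{ass:S}
The set $S\subset\R^p$ is compact with nonempty interior. There are $C_0,N>0$ and $\gamma\in(0,1]$ such that:
\begin{itemize}
\item[(a)] $V(z)\le C_0\,\dist(z,S)^\gamma$ whenever $\dist(z,S)\le1$;
\item[(b)] $\lambda_S(B(a,r))\ge r^N/C_0$ for all $a\in S$ and $r\le1$.
\end{itemize}
\end{assumption}

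\begin{rem}[On Assumption \ref{ass:S}]
It holds for the uniformly polynomially cuspidal sets of Paw{\l}ucki and Ple\'sniak. Condition (a) is proved in \cite{PP}, and (b) follows from the definition of these sets. They include all compact sets with a uniform interior cone property, and all compact semi-algebraic or subanalytic sets equal to the closure of their interior \cite{PP}. Holes, corners, polynomial cusps and several components are allowed.
\end{rem}

\begin{thm}\label{th:main}
Let $S$ satisfy Assumption \ref{ass:S}, and let $(P_\alpha)$ be orthonormal for $\lambda_S$. The equilibrium measure has a positive continuous density $\omega_S$ on $\inter(S)$. For every compact $K\subset\inter(S)$ there is a constant $C$ such that
\begin{equation}\label{eq:main}
\Bigg|\frac1{s(d)-s(d-m)}\sum_{d-m<|\alpha|\le d}P_\alpha(x)^2-\omega_S(x)\Bigg|\le C\Bigg(\sqrt{\frac{\log^3d}{m}}+\frac{\log^3d}{m}\Bigg)
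\end{equation}
for all $x\in K$, $d\ge2$ and $1\le m\le d+1$.
\end{thm}

The idea of the proof is the following. A polynomial of degree $j$ is a holomorphic function which grows like $e^{jV}$. We show that $V$ is almost homogeneous around $x$, so that a dilation of ratio close to $d/j$ turns this growth into $e^{dV}$ near $x$. The dilated function is then approximated by a polynomial of degree $d$. This compares $\kappa_j(x)/j^p$ with $\kappa_d(x)/d^p$ directly.

Since $s(d)-s(d-m)$ is of order $md^{p-1}$, we obtain at once:

\begin{cor}\label{cor:main}
For all $x\in K$, $d\ge2$ and $m\ge1$,
\begin{align}
\Big|s(d)\Lambda_{\lambda_S,d}(x)-\frac1{\omega_S(x)}\Big|&\le C\sqrt{\frac{\log^3d}{d}},\label{eq:abs}\\
\kappa_d(x)-\kappa_{d-m}(x)&\le C\,(m+\log^3d)\,d^{p-1}.\label{eq:cluster}
\end{align}
\end{cor}

\begin{rem}
The window in \eqref{eq:main} must grow for convergence to hold, as the oscillations of Legendre polynomials show. The sharp rates below come from \eqref{eq:cluster} with small $m$. The bound \eqref{eq:abs} alone would give nothing better than $d^{-1/2}$.
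\end{rem}

\subsection{Measures with a H\"older density}
\begin{assumption}\label{ass:h}
The measure $\mu=h\lambda_S$ and the point $x\in\inter(S)$ satisfy, for some $M\ge1$ and $\beta\in(0,1]$,
\[
M^{-1}\le h(y)\le M,\qquad|h(y)-h(x)|\le M|y-x|^\beta,\qquad y\in S.
\]
\end{assumption}

\begin{thm}\label{th:ratio}
Let Assumptions \ref{ass:S} and \ref{ass:h} hold, with $x$ in a compact set $K\subset\inter(S)$. Then for all $d\ge2$,
\[
\left|\frac{\Lambda_{\mu,d}(x)}{\Lambda_{\lambda_S,d}(x)}-h(x)\right|\le C\Big(d^{-\beta}+\frac{\log^3d}{d}\Big),
\]
where $C$ depends only on $S,K,M,\beta$.
\end{thm}

In particular, if $h$ is positive and Lipschitz on $S$, then $h\kappa_{\mu,d}=\kappa_d+O(d^{p-1}\log^3d)$ on $K$. Hence \eqref{eq:main} also holds for the orthonormal polynomials of $\mu$, with $\omega_S/h$ in place of $\omega_S$. The next result shows that the exponents in Theorem \ref{th:ratio} cannot be improved on any set.

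\begin{thm}\label{th:sharp}
Let $S$ satisfy Assumption \ref{ass:S} and let $\mu=h\lambda_S$.
\begin{itemize}
\item[(a)] If $x\in\inter(S)$ and $h(y)=1+|y-x|^\beta$, then $\Lambda_{\mu,d}(x)/\Lambda_{\lambda_S,d}(x)-h(x)\ge cd^{-\beta}$ for some $c>0$ and all large $d$.
\item[(b)] Let $h$ be proportional to $e^f$, where $f\not\equiv0$ is any $C^\infty$ function with compact support $K\subset\inter(S)$. Then for every $\eps>0$ and all large $d$,
\[
\sup_K\left|\frac{\Lambda_{\mu,d}}{\Lambda_{\lambda_S,d}}-h\right|\ge d^{-1-\eps}.
\]
\end{itemize}
\end{thm}

\subsection{The empirical Christoffel function with growing degree}
Now $\mu$ is a probability measure, $X_1,\dots,X_n$ are independent with law $\mu$, and $\mu_n=\frac1n\sum_i\delta_{X_i}$. Put
\[
\widehat h_{n,d}(x)=\frac{\Lambda_{\mu_n,d}(x)}{\Lambda_{\lambda_S,d}(x)}.
\]
We use a rolling ball condition. It implies Assumption \ref{ass:S}, and it holds for all domains with $C^2$ boundary and their finite unions.

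\begin{thm}\label{th:emp}
Let the compact set $S$ be a union of closed balls of radius $R>0$. Let Assumption \ref{ass:h} hold, with $x$ in a compact set $K\subset\inter(S)$. There is $C=C(S,K,M,\beta)$ such that, for all $d\ge2$ and $n\ge Cd^p\log^2d$,
\[
\E\big|\widehat h_{n,d}(x)-h(x)\big|\le C\Bigg(d^{-\beta}+\frac{\log^3d}{d}+\sqrt{\frac{d^p}{n}}\Bigg).
\]
\end{thm}

The usual concentration bound for the empirical moment matrix requires $n$ to exceed $\sup_S\kappa_{\mu,d}$, which is of order $d^{p+1}$ for a ball. To go below this size, the proof damps the sample near $\partial S$ and shows that this has little effect at $x$. The damping is not part of the estimator.

\section{Applications}\label{sec:app}
\subsection{Density estimation}
The estimator $\widehat h_{n,d}$ is the one tested in \cite[Section 4.2]{LP}, where the degree was chosen by hand. Balancing the terms in Theorem \ref{th:emp} gives a rule.

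\begin{cor}
In the setting of Theorem \ref{th:emp}, let $\beta<1$ and $d=\lceil n^{1/(2\beta+p)}\rceil$. Then for large $n$,
\[
\E\big|\widehat h_{n,d}(x)-h(x)\big|\le Cn^{-\beta/(2\beta+p)}.
\]
For $\beta=1$ the same holds with an additional factor $\log^3n$.
\end{cor}

This is the minimax rate for estimating a $\beta$-H\"older density at a point \cite{St}. Thus $1/d$ plays the role of a bandwidth, which accounts for the similarity with kernel density estimation observed in \cite{LP}. There is also a difference. A symmetric kernel has a bias of second order in the bandwidth when $h$ is smooth. By Theorem \ref{th:sharp}(b), the approximation error of the Christoffel function remains of first order.

\subsection{Outlier detection}
In this task $S$ is unknown, and points are ranked by the value of $\Lambda_{\mu_n,d}$. Theorem \ref{th:emp} and \eqref{eq:abs} identify what this score estimates, and how fast.

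\begin{cor}
In the setting of Theorem \ref{th:emp},
\[
\E\Big|s(d)\Lambda_{\mu_n,d}(x)-\frac{h(x)}{\omega_S(x)}\Big|\le C\Bigg(d^{-\beta}+\sqrt{\frac{\log^3d}{d}}+\sqrt{\frac{d^p}{n}}\Bigg).
\]
\end{cor}

For $\beta<1/2$, the score therefore converges at the rate $n^{-\beta/(2\beta+p)}$ without any knowledge of $S$.

\section{Conclusion}
Both approximations in \eqref{eq:goal} now have error bounds on general domains. For the first one, the exponents are sharp and the resulting estimator is minimax optimal for $\beta<1$.

Three questions remain open. We do not know whether the factor $\log^3d$ can be removed. We do not know whether the error in \eqref{eq:abs} is always of order $1/d$, as it is on an interval. Finally, Theorems \ref{th:main}, \ref{th:ratio} and \ref{th:sharp} allow outward corners and cusps, whereas Theorem \ref{th:emp} does not.

\section{Appendix}\label{sec:proofs}
\subsection{Conventions and elementary bounds}
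Assumption \ref{ass:S} is in force and $K\subset\inter(S)$ is compact. Positive constants $c,C$ may change from line to line. They depend on $S$ and $K$, and on the fixed parameters of the statement at hand. Each lemma is proved for every $K$, so it can be applied to a compact neighborhood of $K$; we do so without comment. We write $L=\log d$ and assume that $d$ is large. Bounded values of $d$ are covered by increasing the constants.

The extremal function of $[-1,1]^p$ is $\max_i\log|z_i+\sqrt{z_i^2-1}|$, see \cite{Kl}. Comparing $S$ with a cube which contains it, and with a small cube centered at $x$, gives
\begin{equation}\label{eq:lin}
c|y|\le V(x+iy)\le C|y|,\qquad x\in K,\ |y|\le1.
\end{equation}
Next,
\begin{equation}\label{eq:nik}
\sup_S\big(|P|+|\nabla P|\big)\le d^C\|P\|_{L^2(S)},\qquad P\in\cP_d.
\end{equation}
Indeed, let $\sup_S|P|=|P(a)|=1$ with $a\in S$, and $\rho=d^{-1/\gamma}$. By \eqref{eq:BW}, $|P|\le e^{C_0}$ within distance $\rho$ of $S$. Cauchy's inequality gives $|\nabla P|\le C/\rho$ within distance $\rho/2$. Hence $|P|\ge1/2$ on $B(a,c\rho)$, and Assumption \ref{ass:S}(b) concludes. We also use the classical bound at the center of a ball of fixed radius \cite{Bos,LP}:
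\begin{equation}\label{eq:center}
|P(a)|^2\le C_r\,d^p\int_{B(a,r)}|P|^2,\qquad P\in\cP_d.
\end{equation}

\subsection{Proof of Theorem \ref{th:main}}
\subsubsection{The extremal function near an interior point}
The first lemma turns an additive error into a multiplicative one.

\begin{lem}\label{lem:barrier}
There is $r_0>0$ with the following property. Let $x\in K$, $0<r\le r_0$ and $\eta\ge0$. Let $u$ be psh near $\BB(x,r)$, with $u\le V+\eta$ on $\BB(x,r)$ and $u\le0$ on $B(x,r)$. Then
\[
u(x+iy)\le(1+C\eta/r)\,V(x+iy),\qquad|y|<r.
\]
\end{lem}
\begin{proof}
By \eqref{eq:q} and \eqref{eq:lin}, $-\re q_x\le CrV-r^2$ on $\partial\BB(x,r)$. Hence the psh function
\[
\tilde u=\frac{u-\eta r^{-2}\,\re q_x}{1+C\eta/r}
\]
is at most $V$ on $\partial\BB(x,r)$. It is nonpositive on $B(x,r)$. The function equal to $\max(\tilde u,V)$ in $\BB(x,r)$ and to $V$ elsewhere is therefore psh and admissible in \eqref{eq:V}. So $\tilde u\le V$ in $\BB(x,r)$. Finally, $-\re q_x(x+iy)=|y|^2\ge0$.
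\end{proof}

We next show that, whatever the exponent $\gamma$, the function $V$ is almost Lipschitz close to $K$.

\begin{lem}\label{lem:transl}
There is $\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$, $\ell=\log(1/\delta)$, $x\in K$ and $|y|<1/\ell$. For $a\in\R^p$ with $|a|\le\delta_0$,
\begin{equation}\label{eq:transl}
|V(x+a+iy)-V(x+iy)|\le C\ell\,(|a|+\delta)\,|y|.
\end{equation}
For arbitrary $a\in\R^p$, the same holds with $C|a|^2$ added to the right-hand side.
\end{lem}
\begin{proof}
Put $U(z,t)=\max_{\BB(z,t)}V$ and
\[
u(z)=\inf_{0<t<\delta}\big\{U(z,t)+\delta\log(\delta/t)\big\}.
\]
The function $U(z,|e^\tau|)=\max_{|\zeta|\le1}V(z+e^\tau\zeta)$ is psh in $(z,\tau)$, so $u$ is psh by (Q1). Moreover $V\le u\le U(\cdot,\delta)$.

Taking $t=\delta^{2/\gamma}$ shows that $u\le C\delta\ell$ on $S$. By \eqref{eq:V}, $u\le V+C\delta\ell$ everywhere. At real points near $K$, \eqref{eq:lin} gives the better bound $u\le C\delta$. Apply Lemma \ref{lem:barrier} to $u-C\delta$, with a fixed radius. For $z=x+iy$ with $x\in K$ and $|y|\le1/\ell$, we get
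\[
u(z)\le V(z)+C\delta+C\delta\ell|y|<V(z)+C_1\delta.
\]
Thus $U(z,t)+\delta\log(\delta/t)\le V(z)+C_1\delta$ for some $t<\delta$. Since $U\ge V$, this forces $t\ge e^{-C_1}\delta$. Therefore $U(z,e^{-C_1}\delta)\le V(z)+C_1\delta$. Replacing $\delta$ by $e^{C_1}\delta$ only enlarges the range of $y$, and yields
\[
U(z,\delta)\le V(z)+C\delta,\qquad\re z\in K,\ |\im z|\le1/\ell.
\]

Let $|a|\le\delta$. By the last inequality, Lemma \ref{lem:barrier} applies to $V(\cdot+a)$ with $r=1/\ell$ and $\eta=C\delta$. It gives $V(x+a+iy)\le V(x+iy)+C\delta\ell|y|$. Exchanging $x$ and $x+a$ proves \eqref{eq:transl} in this case. If $\delta<|a|\le\delta_0$, use this result with $|a|$ in place of $\delta$. If $|a|>\delta_0$, the left-hand side of \eqref{eq:transl} is at most $C+\log^+|a|\le C|a|^2$.
\end{proof}

A psh function which is invariant under real translations is convex. The next lemma is a quantitative form of this fact.

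\begin{lem}\label{lem:convex}
Let $x,\delta,\ell$ be as above and $\phi(y)=V(x+iy)$. If $|y_0|,|y_1|\le r<1/\ell$ and $0<\eps\le1/2$, then
\[
\phi\big((1-\eps)y_0+\eps y_1\big)\le(1-\eps)\phi(y_0)+\eps\phi(y_1)+C\ell r\big(r\eps\log(1/\eps)+\delta\big).
\]
\end{lem}
\begin{proof}
The function $v(\zeta)=V(x+iy_0+\zeta(y_1-y_0))$ is continuous and subharmonic on $\C$, with logarithmic growth. On the strip $0\le\im\zeta\le1$ it is bounded by its Poisson integral:
\[
v(i\eps)\le\int_\R v(s)k_-(s)\,ds+\int_\R v(s+i)k_+(s)\,ds,\qquad k_\pm(s)=\frac{\sin\pi\eps}{2(\cosh\pi s\pm\cos\pi\eps)}.
\]
The kernels $k_-$ and $k_+$ have masses $1-\eps$ and $\eps$. Both are at most $C\eps e^{-|s|}/(s^2+\eps^2)$, so $\int(|s|+s^2)k_\pm\le C\eps\log(1/\eps)$. By Lemma \ref{lem:transl}, both $v(s)-\phi(y_0)$ and $v(s+i)-\phi(y_1)$ are at most $C\ell r(r|s|+\delta)+Cr^2s^2$. Integrating gives the result.
\end{proof}

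\begin{lem}\label{lem:double}
For $x\in K$ and $0<|y|\le c$, we have $\phi(2y)\le2\phi(y)+C|y|^2\log(1/|y|)$.
\end{lem}
\begin{proof}
Let $r=2|y|/\vartheta$, where $\vartheta\in(0,1)$ is a small constant chosen below, and let $\eta=r^2\log(1/r)$. Apply Lemmas \ref{lem:transl} and \ref{lem:convex} with $\delta=r$. The first gives $|V(x+w)-\phi(\im w)|\le C\eta$ for $|w|\le r$. The second says that $\phi$ satisfies the convexity inequality on $B(0,r)$ up to $C\eta$. Iterating it at most $p+1$ times and using Carath\'eodory's theorem, we see that the convex envelope $\tilde\phi$ of $\phi$ on $B(0,r)$ satisfies $\phi-C\eta\le\tilde\phi\le\phi$.

Let $\xi$ be a subgradient of $\tilde\phi$ at $2y$, and $b=2\xi\cdot y-\tilde\phi(2y)$. Then $\xi\cdot y'\le\phi(y')+b$ for $|y'|\le r$. Taking $y'=0$ shows that $b\ge0$. The pluriharmonic function $\xi\cdot\im z$ vanishes on $\R^p$ and is at most $V+b+C\eta$ on $\BB(x,r)$. Lemma \ref{lem:barrier} and \eqref{eq:lin} give
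\begin{equation}\label{eq:xi}
\xi\cdot y'\le\phi(y')+C(b+\eta)|y'|/r,\qquad|y'|<r.
\end{equation}
With $y'=2y$ this reads $b\le C\eta+C\vartheta(b+\eta)$, where $C$ does not depend on $\vartheta$. Choose $\vartheta$ with $C\vartheta\le1/2$, so that $b\le C\eta$. Now \eqref{eq:xi} with $y'=y$ gives
\[
\phi(2y)\le2\xi\cdot y-b+C\eta\le2\phi(y)+C\eta.\qedhere
\]
\end{proof}

We can now state the dilation inequality. What matters is that its error is proportional to $|t-1|$, down to $|t-1|=1/d$.

\begin{prop}\label{prop:dil}
Let $x\in K$, $1/d\le r\le L^{-2}$ and $1/2\le t\le3/2$. For all $w\in\C^p$ with $|w|\le r$,
\begin{equation}\label{eq:dil}
V(x+tw)\le\Big(t+C_*\big(|t-1|+1/d\big)L^2r\Big)V(x+w),
\end{equation}
where $C_*\ge1$ depends only on $S$ and $K$.
\end{prop}
\begin{proof}
Write $w=a+iy$ and $\eps=|t-1|$. We may assume $y\ne0$ and $\eps\neq0$. Let $\phi(y')=V(x+a+iy')$ and $D=(\eps+1/d)L^2r|y|$. We use the previous lemmas with $\delta=d^{-2}$, so that $\ell=2L$. Note that
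\[
\eps\log(1/\eps)\le(\eps+1/d)L,\qquad|y|\log(1/|y|)\le rL,\qquad\delta\le r/d.
\]
By \eqref{eq:transl}, $V(x+tw)\le\phi(ty)+CD$. If $t<1$, Lemma \ref{lem:convex} with $y_0=y$, $y_1=0$ and radius $|y|$ gives $\phi(ty)\le t\phi(y)+CD$. If $t>1$, the same bound follows from Lemma \ref{lem:convex} with $y_0=y$, $y_1=2y$ and radius $2|y|$, followed by Lemma \ref{lem:double}. Finally $\phi(y)=V(x+w)\ge c|y|$.
\end{proof}

\subsubsection{From holomorphic functions to polynomials}
Localizing a function to a ball of radius $r$ costs about $L/r$ degrees.

\begin{lem}\label{lem:dbar}
For every $A>0$ there is $C_A$ with the following property. Let $x\in K$ and $1/d\le r\le r_0$. Let $F$ be holomorphic near $\BB(x,r)$, with
\[
\int_{B(x,r)}|F|^2\le1,\qquad|F|\le d^Ae^{(d-C_AL/r)V}\ \mbox{ on }\BB(x,r).
\]
Then $|F(x)|^2\le(1+C/d)\,\kappa_d(x)$.
\end{lem}
\begin{proof}
Let $T=4(A+2+p/\gamma)$ and $f=F\exp(-TL\,q_x/r^2)$. Then $f(x)=F(x)$, and $|f|\le|F|$ at real points. On the shell $r/2\le|z-x|\le r$, identity \eqref{eq:q} gives
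\[
|f|\le|F|\exp\big(2TL|\im z|/r-TL/4\big)\le d^{-2-p/\gamma}e^{dV},
\]
by \eqref{eq:lin}, if $C_A$ is large enough.

Let $\chi$ be smooth and supported in $\BB(x,r)$, with $0\le\chi\le1$, $\chi=1$ on $\BB(x,r/2)$ and $|\bar\partial\chi|\le C/r\le Cd$. The form $g=\bar\partial(\chi f)=f\bar\partial\chi$ is supported in the shell, and $|g|\le Cd^{-1-p/\gamma}e^{dV}$. Let $u$ be given by (Q2) with $\varphi=2dV$. Then $Q=\chi f-u$ is entire and
\[
\int_{\C^p}|Q|^2(1+|z|^2)^{-d-2}<\infty.
\]
Homogeneous components of different degrees are orthogonal for this weight, and those of degree larger than $d$ are not square integrable. Hence $Q\in\cP_d$.

Let $a\in S$ and $\rho=d^{-1/\gamma}$. On $\BB(a,\rho)$ we have $dV\le C_0$, so (Q2) and (Q3) give $|u(a)|\le C/d$. Consequently $\|Q\|_{L^2(S)}\le1+C/d$ and $|Q(x)-F(x)|\le C/d$. It remains to use $|Q(x)|^2\le\kappa_d(x)\|Q\|^2_{L^2(S)}$ and $\kappa_d(x)\ge1/\lambda_S(S)$.
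\end{proof}

\begin{prop}\label{prop:scale}
Fix $A>0$. Let $x\in K$, let $j$ be a real number with $|j-d|\le d/4$, and put $\Delta=\sqrt{(|j-d|+L^3)L^3}$. If $F$ is entire and
\[
\int_{B(x,1/L)}|F|^2\le1,\qquad|F|\le d^Ae^{jV}\ \mbox{ on }\BB(x,1/L),
\]
then
\[
|F(x)|^2\le(j/d)^p\,(1+C\Delta/d)\,\kappa_d(x).
\]
\end{prop}
\begin{proof}
Put $m=|j-d|+L^3$, so that $\Delta\le m$ and $\Delta=o(d)$. Let $r=1/(2C_*\sqrt{mL})$. Then
\[
1/d\le r\le L^{-2},\qquad C_*mL^2r=\Delta/2,\qquad L/r=2C_*\Delta.
\]
Define $t$ by $tj=d-b\Delta$, where $b=1+4C_*C_{A+1}$. For large $d$ we have $|t-1|\le1/2$ and
\[
j\big(|t-1|+1/d\big)\le|j-d|+b\Delta+2\le(1+b)m.
\]
For $|w|\le r$, Proposition \ref{prop:dil} gives
\[
jV(x+tw)\le\Big(d-b\Delta+\frac{1+b}2\Delta\Big)V(x+w)=\big(d-C_{A+1}L/r\big)V(x+w).
\]
Therefore Lemma \ref{lem:dbar}, with $A+1$ in place of $A$, applies to $z\mapsto t^{p/2}F(x+t(z-x))$. We get $|F(x)|^2\le t^{-p}(1+C/d)\kappa_d(x)$, and $t^{-p}=(j/d)^p(1-b\Delta/d)^{-p}$.
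\end{proof}

\subsubsection{End of the proof}
\begin{proof}[Proof of Theorem \ref{th:main}]
Let $x\in K$ and $a_d=\kappa_d(x)/s(d)$. Let $j=d-m$ with $1\le m\le d/5$. By \eqref{eq:BW} and \eqref{eq:nik}, Proposition \ref{prop:scale} applies to $F=\kappa_j(\cdot,x)/\sqrt{\kappa_j(x)}$, for which $F(x)^2=\kappa_j(x)$. Since $m\le j/4$, it also applies with $j$ and $d$ exchanged. As $p!\,s(d)=d^p(1+O(1/d))$, we obtain
\begin{equation}\label{eq:incr}
|\log a_d-\log a_{d-m}|\le C\,\frac{\sqrt{mL^3}+L^3}{d}.
\end{equation}
The right-hand side is at most $C\sqrt{L^3/d}$, which is summable along a geometric sequence of degrees. Hence $\log a_d$ converges uniformly on $K$. The limit $\omega_S$ of $a_d$ is thus positive and continuous, and
\begin{equation}\label{eq:lim}
|a_d-\omega_S(x)|\le C\sqrt{L^3/d}.
\end{equation}
By \eqref{eq:nik} and (Q4), $\omega_S$ is the density of the equilibrium measure on $\inter(S)$.

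Recall that $s(d)-s(d-m)\ge cmd^{p-1}$. If $m\le d/5$, then \eqref{eq:main} follows from \eqref{eq:incr}, \eqref{eq:lim} and the identity
\[
\frac{\kappa_d(x)-\kappa_{d-m}(x)}{s(d)-s(d-m)}=a_d+\frac{s(d-m)}{s(d)-s(d-m)}\,(a_d-a_{d-m}).
\]
If $m>d/5$, it follows from \eqref{eq:lim} alone, which gives $|\kappa_j(x)-s(j)\omega_S(x)|\le Cd^p\sqrt{L^3/d}$ for all $-1\le j\le d$.
\end{proof}

\subsection{Proof of Theorem \ref{th:ratio}}
We work with a general reference measure, which will be needed for Theorem \ref{th:emp}. Let $\sigma$ be a finite measure on $S$ whose support has an interior point. For $x\in S$ put
\[
\Phi_\sigma=\kappa_{\sigma,d}(\cdot,x)\big/\sqrt{\kappa_{\sigma,d}(x)},\qquad\mbox{so that}\quad\int\Phi_\sigma^2\,d\sigma=1.
\]

\begin{lem}\label{lem:tail}
For $0<r\le{\rm diam}(S)$ there is an integer $l\le C/r$ such that
\[
\int_{|y-x|>r}\Phi_\sigma^2\,d\sigma\le2\Big(1-\frac{\kappa_{\sigma,d-l}(x)}{\kappa_{\sigma,d}(x)}\Big).
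\]
\end{lem}
\begin{proof}
The needle polynomials of \cite{KL}, in the form given in \cite[Appendix]{LP}, provide a real polynomial $q$ of degree at most $C/r$ with $q(x)=1$, $|q|\le1$ on $S$ and $|q|\le1/2$ on $S\setminus B(x,r)$. Let $g=1-q^2$, $k=\deg g$ and $K_j=\kappa_{\sigma,j}(\cdot,x)$. Since $g(x)=0$, the reproducing property gives $\int gK_iK_j\,d\sigma=0$ whenever $i+k\le j$. Hence
\[
\int gK_d^2\,d\sigma=\int g\,(K_d-K_{d-k})(K_d-K_{d-2k})\,d\sigma\le\kappa_{\sigma,d}(x)-\kappa_{\sigma,d-2k}(x),
\]
by the Cauchy--Schwarz inequality and $0\le g\le1$. As $g\ge3/4$ on $S\setminus B(x,r)$, we may take $l=2k$.
\end{proof}

\begin{lem}\label{lem:compare}
Let $h$ be as in Assumption \ref{ass:h}, and let $\eps\ge d^{-\beta}+L^3/d$. Suppose that
\begin{equation}\label{eq:slow}
1-\frac{\kappa_{\sigma,d-l}(x)}{\kappa_{\sigma,d}(x)}\le C\Big(\eps+\frac ld\Big)\qquad\mbox{for all }l\ge1.
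\end{equation}
Then $|\Lambda_{h\sigma,d}(x)/\Lambda_{\sigma,d}(x)-h(x)|\le C\eps$.
\end{lem}
\begin{proof}
By Lemma \ref{lem:tail},
\[
\int|y-x|^\beta\Phi_\sigma^2\,d\sigma\le d^{-\beta}+C\int_{1/d}^{{\rm diam}(S)}r^{\beta-1}\Big(\eps+\frac1{rd}\Big)dr\le C\eps.
\]
So $\int h^{\pm1}\Phi_\sigma^2\,d\sigma=h(x)^{\pm1}+O(\eps)$. It suffices to note that
\[
\Big(\int h^{-1}\Phi_\sigma^2\,d\sigma\Big)^{-1}\le\frac{\Lambda_{h\sigma,d}(x)}{\Lambda_{\sigma,d}(x)}\le\int h\,\Phi_\sigma^2\,d\sigma.
\]
The upper bound comes from the test polynomial $\Phi_\sigma/\Phi_\sigma(x)$. For the lower bound, every $P\in\cP_d$ with $P(x)=1$ satisfies
\[
\Lambda_{\sigma,d}(x)=\Big|\int P\Phi_\sigma\,d\sigma\Big|^2\le\int h|P|^2d\sigma\int h^{-1}\Phi_\sigma^2\,d\sigma.\qedhere
\]
\end{proof}

By Corollary \ref{cor:main}, $\sigma=\lambda_S$ satisfies \eqref{eq:slow} with $\eps=d^{-\beta}+L^3/d$. This proves Theorem \ref{th:ratio}.

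\subsection{Proof of Theorem \ref{th:sharp}}
\begin{proof}
(a) By \eqref{eq:center}, if $c$ is small then $\int_{B(x,c/d)}|P|^2\le\frac12\int_S|P|^2$ for all $P\in\cP_d$. Hence $\int_Sh|P|^2\ge\big(1+\frac12(c/d)^\beta\big)\int_S|P|^2$, which proves the claim.

(b) For $0\le t\le1$, let $\nu_t=e^{tf}\lambda_S$, with orthonormal polynomials $(P_\alpha)$. Let $\Pi$ be the orthogonal projection of $L^2(\nu_t)$ onto $\cP_d$, and $\Pi^\perp=I-\Pi$. Sums are over $|\alpha|\le d$, and constants are uniform in $t$. Differentiating the inverse moment matrix gives
\begin{equation}\label{eq:var}
\frac{d}{dt}\int f\kappa_{\nu_t,d}\,d\nu_t={\rm tr}(\Pi f^2\Pi)-{\rm tr}\big((\Pi f\Pi)^2\big)=\sum_\alpha\|\Pi^\perp(fP_\alpha)\|^2.
\end{equation}
The operator $T=\nabla f\cdot\nabla+\frac12({\rm div}\nabla f+t|\nabla f|^2)$ is skew-symmetric on smooth functions in $L^2(\nu_t)$, and $T(fP)-fTP=|\nabla f|^2P$. The product of the real symmetric matrix $\Pi f\Pi$ and the real skew-symmetric matrix $\Pi T\Pi$ has trace zero. Since $\kappa_{\nu_t,d}\ge c\kappa_d\ge cd^p$ on $K$, we find
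\begin{equation}\label{eq:comm}
cd^p\le\int|\nabla f|^2\kappa_{\nu_t,d}\,d\nu_t=-2\sum_\alpha\big\langle\Pi^\perp(fP_\alpha),\Pi^\perp TP_\alpha\big\rangle.
\end{equation}

We have $\|TP_\alpha\|\le Cd$. To see this, cover $K$ by the interiors of finitely many cubes contained in $S$, and use in each variable the inequality $\int_{-1}^1(1-s^2)|P'|^2\le d(d+1)\int_{-1}^1|P|^2$.

Let $l=\lceil d^{\eps/2}\rceil$. By Jackson's theorem, the coefficients of $T$ can be approximated on $S$ by polynomials of degree $l$, with an error smaller than any fixed power of $1/d$. Together with \eqref{eq:nik}, this gives $\|\Pi^\perp TP_\alpha\|\le1$ for $|\alpha|\le d-l$. There are at most $Cld^{p-1}$ other indices, so $\sum_\alpha\|\Pi^\perp TP_\alpha\|^2\le Cld^{p+1}$.

By \eqref{eq:comm} and the Cauchy--Schwarz inequality, \eqref{eq:var} is at least $cd^{p-1}/l$. Integrating in $t$,
\[
cd^{p-1}/l\le\int_Kf\,(h\kappa_{\mu,d}-\kappa_d)=\int_Kf\,\kappa_{\mu,d}\Big(h-\frac{\Lambda_{\mu,d}}{\Lambda_{\lambda_S,d}}\Big).
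\]
The result follows because $\kappa_{\mu,d}\le Cd^p$ on $K$.
\end{proof}

\subsection{Proof of Theorem \ref{th:emp}}
\subsubsection{A damping weight}
Decreasing $R$, we may assume that $B(x,2R)\subset S$ for all $x\in K$.

\begin{lem}\label{lem:theta}
Let $L^3/d\le\eps\le c$. There is a continuous function $\theta\colon S\to[0,1]$, equal to $1$ on $B(x,R)$ for all $x\in K$, such that every $P\in\cP_d$ with $\int_S\theta|P|^2\le1$ satisfies
\[
|P|\le e^{C\eps d}\qquad\mbox{and}\qquad\theta|P|^2\le Cd^p/\eps\qquad\mbox{on }S.
\]
\end{lem}
\begin{proof}
Let $w(y)$ be the maximum of $(1-|y-a|^2/R^2)_+^{1/2}$ over the compact set of all $a$ with $B(a,R)\subset S$. It is continuous, and equals $1$ on $B(x,R)$ for $x\in K$. Put $k=\lceil\eps d\rceil$ and
\[
g(t)=\sin^{2k}\big(\min(t/\eps,\pi/2)\big),\qquad\theta=g\circ w.
\]
Fix $y_0\in S$ and a ball $B\ni y_0$ which attains $w_0=w(y_0)$. Rescale so that $B$ is the unit ball, and let $t(y)=\sqrt{1-|y|^2}$. Then $\theta\ge g\circ t$ on $B$, with equality at $y_0$.

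On the concentric ball $B'=\{t\ge\pi\eps/2\}$ we have $\theta=1$. So $\sup_{B'}|P|\le d^C$, by \eqref{eq:nik} for a ball. The radius of $B'$ is $1-O(\eps^2)$, and Chebyshev's inequality along diameters gives
\begin{equation}\label{eq:cheb}
\sup_B|P|\le e^{C_1\eps d}\sup_{B'}|P|.
\end{equation}
This proves the first bound. In particular $|P|\le e^d$ on $S$.

For the second bound, let $\tau=\min(1/\eps,\pi/(2w_0))$ and $q(t)=\sin^{k+1}(\tau t)$. Then
\[
q(t)^2\le g(t)\,t/\eps\quad(t\ge0),\qquad q(w_0)^2=\theta(y_0)\sin^2(\tau w_0).
\]
Since $(k+1)\tau\le3d$, we have $|q^{(j)}|\le(3d)^j$ on $\R$. So the Taylor polynomial $\tilde q$ of degree $12d$ satisfies $|q-\tilde q|\le e^{-d}$ on $[-1,1]$. On the unit sphere $\mathbb S=\{|y|^2+t^2=1\}$, the polynomial $F=P(y)\tilde q(t)$ thus differs from $P(y)q(t)$ by at most $1$, and
\[
\int_{\mathbb S}|Pq|^2=2\int_B|P(y)|^2\,\frac{q(t(y))^2}{t(y)}\,dy\le\frac C\eps.
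\]
Polynomials of degree at most $13d$ on $\mathbb S$ form a rotation invariant space of dimension $O(d^p)$. Hence $|F|^2\le Cd^p\int_{\mathbb S}|F|^2$ on $\mathbb S$. At the point $(y_0,w_0)$ this gives
\[
\theta(y_0)|P(y_0)|^2\sin^2\big(\min(w_0/\eps,\pi/2)\big)\le Cd^p/\eps.
\]
The second bound follows at all points where $w\ge e^{-C_1}\eps$. In particular $|P|^2\le Cd^p/\eps$ on $B'$. If $w_0<e^{-C_1}\eps$, then $\theta(y_0)\le e^{-2C_1\eps d}$, and the bound follows from \eqref{eq:cheb}.
\end{proof}

\subsubsection{End of the proof}
\begin{proof}[Proof of Theorem \ref{th:emp}]
Let $\eps=d^{-\beta}+L^3/d+\sqrt{d^p/n}$. By the condition on $n$, we may assume that $\eps L$ is smaller than any prescribed constant. Let $\theta$ be given by Lemma \ref{lem:theta}, and put
\[
\sigma=\theta\lambda_S,\qquad\nu=\theta\mu,\qquad\nu_n=\theta\mu_n\le\mu_n.
\]

\emph{Step 1: the damping has little effect at $x$.} By \eqref{eq:center}, $|\Phi_\sigma|\le d^p$ on $B(x,R/2)$. By Lemma \ref{lem:theta} and \eqref{eq:BW}, the psh function $u=d^{-1}\log(|\Phi_\sigma|/d^p)$ is at most $V+C\eps$ everywhere. Lemma \ref{lem:barrier}, with a fixed radius, gives
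\[
|\Phi_\sigma|\le d^pe^{d(1+C\eps)V}\quad\mbox{on }\BB(x,1/L).
\]
Apply Proposition \ref{prop:scale} with $j=d(1+C\eps)$, for which $\Delta\le C\eps d$. It yields $\kappa_{\sigma,d}(x)\le(1+C\eps)\kappa_d(x)$. On the other hand $\kappa_{\sigma,i}\ge\kappa_i$ for all $i$. So $\sigma$ satisfies \eqref{eq:slow}, by Corollary \ref{cor:main}, and Lemma \ref{lem:compare} gives
\begin{equation}\label{eq:nu}
\Lambda_{\nu,d}(x)/\Lambda_{\lambda_S,d}(x)=h(x)+O(\eps).
\end{equation}

\emph{Step 2: a fourth moment bound.} For bounded $l$, Theorem \ref{th:ratio}, Corollary \ref{cor:main} and \eqref{eq:nu} give
\[
\kappa_{\nu,d-l}(x)\ge\kappa_{\mu,d-l}(x)\ge(1-C\eps)\kappa_{\nu,d}(x).
\]
By Lemma \ref{lem:tail}, the probability measure $\Phi_\nu^2\,\nu$ has mass at most $C\eps$ outside $B(x,R/2)$. Inside this ball, $\Phi_\nu^2\le Cd^p$ by \eqref{eq:center}. Everywhere on $S$, Lemma \ref{lem:theta} gives
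\begin{equation}\label{eq:lev}
\theta\Phi_\nu^2\le\theta\kappa_{\nu,d}\le Cd^p/\eps\le Cn\eps.
\end{equation}
Splitting the integral accordingly, $\int\theta\Phi_\nu^4\,d\nu\le Cd^p$.

\emph{Step 3: sampling.} Let $v(y)$ be the vector of orthonormal polynomials of $\nu$ of degree at most $d$. Put $e=v(x)/|v(x)|$, so that $e\cdot v=\Phi_\nu$, and
\[
G=\frac1n\sum_{i=1}^n\theta(X_i)\,v(X_i)v(X_i)^T,\qquad Z=G-I.
\]
Then $\E G=I$, and by \eqref{eq:lev} each of the $n$ terms of $G$ has norm at most $C\eps$. By (Q5), $G\succeq I/2$ outside an event of probability at most $s(d)\exp(-c/\eps)\le1/d\le\eps$. When $G\succeq I/2$, the identity $G^{-1}=I-Z+ZG^{-1}Z$ gives
\[
\frac{\Lambda_{\nu,d}(x)}{\Lambda_{\nu_n,d}(x)}=e^TG^{-1}e\le1+|e^TZe|+2|Ze|^2.
\]
By independence and Step 2,
\[
\E(e^TZe)^2\le\frac1n\int\theta\Phi_\nu^4\,d\nu\le C\eps^2,\qquad\E|Ze|^2\le\frac1n\int\theta\kappa_{\nu,d}\,\Phi_\nu^2\,d\nu\le C\eps.
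\]
Since $1-1/a\le a-1$ for $a>0$, we obtain $\E\big(1-\Lambda_{\nu_n,d}(x)/\Lambda_{\nu,d}(x)\big)_+\le C\eps$. As $\Lambda_{\mu_n,d}\ge\Lambda_{\nu_n,d}$, it follows from \eqref{eq:nu} that
\[
\E\big(h(x)-\widehat h_{n,d}(x)\big)_+\le C\eps.
\]
In the other direction, the expectation of a minimum is at most the minimum of the expectations. So $\E\Lambda_{\mu_n,d}(x)\le\Lambda_{\mu,d}(x)$, and $\E\,\widehat h_{n,d}(x)\le h(x)+C\eps$ by Theorem \ref{th:ratio}. We conclude with the identity $|a|=a+2(-a)_+$, applied to $a=\widehat h_{n,d}(x)-h(x)$.
\end{proof}

\end{document}
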